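\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\sol}{\operatorname{sol}}
\newcommand{\agr}{\operatorname{agr}}
\newcommand{\key}{\operatorname{key}}
\newcommand{\const}{\mathrm{const}}

\title{Quartet Neighbor Joining Requires Nearly Quartic Time under the Strong Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kreidl's quartet neighbor joining, or `quartet-NJ', estimates a species tree on $n$ taxa from quartet frequencies with $O(n^4)$ arithmetic operations. We show that the exponent $4$ is optimal in the worst case, assuming the Strong Exponential Time Hypothesis (SETH), even for inputs of almost linear size: for no $\delta>0$ can the quartet-NJ tree of at most $n^\delta$ binary gene trees be computed in time $O(n^{4-\delta})$. We also determine which continuous weight functions make the underlying sums over quartets hard. For a polynomial weight and $n^{o(1)}$ gene trees, all the sums can be computed with $n^{2+o(1)}$ operations. For every other continuous weight, SETH excludes time $O(n^{4-\delta})$ for $n^\delta$ gene trees. Finally, under SETH, the distance matrices of Quartet Distance Consensus and of its weighted version need nearly quartic time already for $O(\log n)$ gene trees.
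\end{abstract}

\tableofcontents

\section{Introduction}

Under the multispecies coalescent model, the distributions of quartet gene trees determine the unrooted species tree (Allman, Degnan and Rhodes \cite{ADR}). Many estimators therefore begin by tallying the quartets of $N$ gene trees on $n$ taxa. The resulting table has $3\binom n4$ entries, although the gene trees have total size only $O(nN)$. This raises the question whether such an estimator can be evaluated directly from the gene trees, in much less than quartic time.

The following is known about the cost of quartet methods.

(1) Kreidl's quartet-NJ \cite{Kreidl} gives each pair of taxa a `depth', which is a sum of logarithmic weights of quartet frequencies, and repeatedly joins a pair of maximal depth. Kreidl reduces its cost from $O(n^5)$ to $O(n^4)$ arithmetic operations once the table is known.

(2) Quartet Distance Consensus (QDC, Rhodes \cite{Rhodes}) and its weighted version (WQDC, Yourdkhani and Rhodes \cite{YR}) form distance matrices from sums of the same kind, in time $O(Nn^4)$. Rhodes observes that quartic time is unavoidable when the input is the full list of quartets. This observation rests on the size of the input, so it does not apply when gene trees are given.

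(3) Sums which are linear in the frequencies can be much cheaper. The number of quartets of one gene tree that separate two taxa is an affine function of an explicit tree metric \cite[Theorem 2]{Rhodes}. Hence linear depths, such as the similarity used in ASTRAL-II \cite{ASTRAL}, take time $O(Nn^2)$. The quartet distance of two binary trees takes time $O(n\log n)$ (Brodal et al.\ \cite{BFP}).

(4) The closest lower bound that we know is due to Dudek and Gawrychowski \cite{DG}. Under a conjecture on detecting $4$-cycles, they exclude time $O(n^{4/3-\delta})$ for the quartet distance of two trees of unbounded degree. We know of no superquadratic lower bound for any method in (1) or (2) on few gene trees.

Here we prove that, under the Strong Exponential Time Hypothesis (SETH), Kreidl's exponent cannot be improved. No algorithm returns the quartet-NJ tree of $N\le n^\delta$ gene trees in time $O(n^{4-\delta})$, for any $\delta>0$ (Theorem \ref{thm:main}). The gene trees are binary and have no missing taxa. The algorithm only has to return the tree and need not compute any depth. Since $O(n^{4+\delta})$ operations suffice for these inputs, the exponent is tight.

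For the depths themselves we prove a dichotomy (Theorem \ref{thm:dichotomy}). A polynomial weight of degree $e$ costs $O(n^2N^e\log^{2e+1}n)$ operations. For every other continuous weight, SETH excludes time $O(n^{4-\delta})$ for $n^\delta$ gene trees. Under SETH, $O(\log n)$ gene trees already force nearly quartic time for Kreidl's perturbed depths and for the distance matrices of QDC and WQDC (Theorem \ref{thm:log}).

These are worst-case statements about evaluating given estimators. The hard inputs are not typical samples from the coalescent, and faster consistent estimators are not excluded. The bound for quartet-NJ tolerates polynomially small errors in the depths, but it says nothing about coarse approximations.

Several tools come from fine-grained complexity. Splitting the variables of a formula into equal parts is due to Williams \cite{Williams} and P\u{a}tra\c{s}cu and Williams \cite{PW}. To force the maximal pair to run between two prescribed sets we use the Reed--Solomon construction of Karthik and Manurangsi \cite{KM} for the closest pair problem. Unlike a distance, however, the depth of a pair depends on all the other taxa. Their construction therefore leaves a disturbance which can be much larger than our signal, and we have to cancel it. A related division between nearly polynomial and other kernels on Euclidean point sets was found by Alman et al.\ \cite{ACSS}.

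Section \ref{sect:prelim} fixes notation and states the hypothesis. In Section \ref{sect:dichotomy} we encode Boolean constraints in gene trees and prove the dichotomy. Section \ref{sect:main} contains the lower bound for quartet-NJ. In Section \ref{sect:app} we treat logarithmically many gene trees and apply the construction to QDC and WQDC.

\section{Quartet frequencies and satisfiability}\label{sect:prelim}

\subsection{Depths and quartet-NJ}

Let $T$ be a set of $n$ taxa. A \emph{gene tree} is an unrooted binary tree with leaf set $T$. The input is a list of $N$ gene trees, with repetitions allowed. For distinct taxa $i,j,k,l$, let $r(ij,kl)$ be the fraction of these trees which display the quartet $(ij,kl)$.

\begin{definition}[Depth of a pair]
A \emph{weight} is a real function $\varphi$ on $[0,1]$. The \emph{depth} of two distinct taxa $i,j$ with respect to $\varphi$ is
\[
f(i,j)=\sum_{\{k,l\}\subset T\setminus\{i,j\}}\varphi\bigl(r(ij,kl)\bigr),
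\]
where the sum runs over two-element subsets.
\end{definition}

Quartet-NJ with parameter $\epsilon$ uses the weight
\begin{equation}\label{eqn:weight}
\varphi_\epsilon(x)=-\log\bigl(\tfrac32(1+\epsilon-x)\bigr).
\end{equation}
Here $\epsilon>0$, or $\epsilon=0$ if no frequency equals $1$. The algorithm joins a pair of maximal depth, replaces it by one taxon whose frequencies are the averages of the old ones, and repeats. We only use the fact that the first pair joined is a cherry of the output.

Our lower bounds refer to a random access machine with words of logarithmic length. Upper bounds count arithmetic operations, as in \cite{Kreidl}.

\subsection{Constraint systems}

SETH (Impagliazzo and Paturi \cite{IP}) is the following hypothesis: for every $\beta>0$ there is an $\ell$ such that satisfiability of $\ell$-CNF formulas in $t$ variables cannot be decided in time $O(2^{(1-\beta)t})$.

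Throughout, $V=\F_2^v$ and $M=|V|=2^v$.

\begin{definition}[Constraint system]
An \emph{$(m,w)$-system} consists of functions $F_1,\dots,F_m\colon V^4\to\{0,1\}$, each depending on at most $w$ of the $4v$ coordinates and given by its truth table. A \emph{solution} is a common zero. For $a,b\in V$, let $\sol(a,b)$ be the number of solutions whose first two components are $a,b$.
\end{definition}

One value $\sol(a,b)$ can be computed in time $M^2(mv)^{O(1)}$.

\begin{lemma}\label{lem:source}
Assume SETH. For every $0<\beta\le1$ and every integer $g\ge1$ there is an $m$ such that solvability of $(m,v/g)$-systems cannot be decided in time $O(M^{4-\beta})$. This holds even if $v$ is required to be divisible by any fixed multiple of $g$.
\end{lemma}

\begin{proof}
Take the $\ell$ which SETH gives for $\beta/8$. After adding a bounded number of unused variables, an $\ell$-CNF formula has $4v$ variables, where $v$ is divisible by $g\ell$ and by the prescribed number. Divide the variables into $4g\ell$ blocks of equal size. Assign each clause to a set of $\ell$ blocks which together contain its variables. This gives $m=\binom{4g\ell}{\ell}$ groups of clauses, each involving at most $v/g$ variables. Let $F_t$ vanish exactly when the $t$-th group is satisfied. The truth tables take time $Mv^{O(1)}$, and the system is solvable if and only if the formula is satisfiable.
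\end{proof}

\begin{remark}
The same reduction works for Max-$\ell$-SAT: try each of the polynomially many ways to prescribe the number of satisfied clauses in every group. Theorems \ref{thm:dichotomy} and \ref{thm:main} use SETH only through Lemma \ref{lem:source}. They therefore hold under the weaker hypothesis in which $\ell$-SAT is replaced by Max-$\ell$-SAT.
\end{remark}

\section{A dichotomy theorem for depths}\label{sect:dichotomy}

We construct gene trees for which the depths of certain pairs are an affine function of $\sol(a,b)$. Here and below, `$\const$' denotes a quantity that does not depend on the pair $(a,b)$ under consideration.

\subsection{Gene trees with prescribed quartet counts}

Let $T$ be the disjoint union of four \emph{classes} $A,B,C,D$. Each class is a copy of some space $\F_2^e$, and $A$ and $B$ are copies of $V$. For a class $X$, let $R_X$ be the complete rooted binary tree on $X$ whose clades are the sets of vectors with a given prefix. Put
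\[
R=((R_A,R_B),(R_C,R_D)).
\]
A \emph{shift} is a permutation of $T$ which adds one fixed vector on $A$, adds a second fixed vector on $B$, and fixes $C\cup D$. Every shift is an automorphism of $R$. A set of four taxa is \emph{transversal} if it meets every class. A list of gene trees is \emph{homogeneous} if its quartet frequencies on non-transversal sets are invariant under all shifts.

Let $\pi$ map $T$ to a finite ordered set of labels. Take the rooted caterpillar whose leaves are the labels in increasing order, and replace each label $y$ by the rooted tree that $R$ induces on $\pi^{-1}(y)$. Prune unused labels, forget the root and suppress vertices of degree two. This gives a gene tree $G(\pi)$. The quartet it displays on four taxa is determined by their labels and by the rooted tree that $R$ induces on them.

A \emph{character} of an $\F_2$-vector space is a homomorphism to $\{\pm1\}$. Given a sequence $\chi_1,\dots,\chi_\Lambda$ of characters of $A\times B\times C$, possibly with repetitions, we call a function \emph{available} if it has the form $\sum_\lambda\theta_\lambda\chi_\lambda$ with all $\theta_\lambda\in\{-1,0,1\}$.

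\begin{lemma}[Encoding]\label{lem:encode}
Choose an available function $P_d$ for every $d\in D$. There is a homogeneous list of $16\Lambda$ gene trees with the following properties.
\begin{enumerate}
\item[(i)] For $(a,b,c,d)\in A\times B\times C\times D$, exactly $12\Lambda+4P_d(a,b,c)$ trees display $(ab,cd)$. The other two quartets on these taxa occur equally often.
\item[(ii)] On a non-transversal set with at most one taxon in $D$, the frequencies do not depend on the functions $P_d$.
\end{enumerate}
\end{lemma}

\begin{proof}
First take one character $\chi(a,b,c)=\chi_A(a)\chi_B(b)\chi_C(c)$ and any function $\theta\colon D\to\{\pm1\}$. For each of the eight sign vectors $\sigma$ with $\sigma_A\sigma_B\sigma_C\sigma_D=-1$, form $G(\pi_\sigma)$, where $\pi_\sigma$ equals $\sigma_A\chi_A$, $\sigma_B\chi_B$, $\sigma_C\chi_C$ and $\sigma_D\theta$ on the four classes.

On a transversal set, the labels run through the eight sign patterns with product $-\chi(a,b,c)\theta(d)$. If at least three labels agree, the tree displays $(ab,cd)$, because $R$ induces $((a,b),(c,d))$. This covers all eight patterns with product $-1$ and two patterns with product $+1$. The other six patterns give each of the three quartets twice. So $(ab,cd)$ occurs $6+2\chi(a,b,c)\theta(d)$ times, and the other two quartets occur equally often.

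A non-transversal set misses a class. For uniformly chosen $\sigma$, the signs of the classes which it meets are therefore independent and uniform. A shift multiplies $\chi_A$ and $\chi_B$ by constant signs, so it does not change the distribution of the labels. This proves homogeneity. If the set contains a single taxon $d\in D$, then $\sigma_D$ absorbs $\theta(d)$ in the same way.

Now write $P_d=\sum_\lambda\theta_\lambda(d)\chi_\lambda$ and $\theta_\lambda=(\theta'_\lambda+\theta''_\lambda)/2$, where $\theta'_\lambda$ and $\theta''_\lambda$ take values $\pm1$. Use the eight trees for $(\chi_\lambda,\theta'_\lambda)$ and the eight trees for $(\chi_\lambda,\theta''_\lambda)$, for every $\lambda$.
\end{proof}

\subsection{Counting solutions by finite differences}

We cannot prevent non-solutions from contributing to a depth, but we can make them all contribute the same amount. Fix a weight $\varphi$ and numbers $p,h>0$. Write $|z|$ for the number of ones in a binary vector and $\oplus$ for addition modulo $2$. For $j\ge1$ with $p+jh\le1$, put
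\[
S_j=\sum_{z\in\{0,1\}^j}\varphi(p+h|z|),\qquad
\Delta_j=\sum_{z\in\{0,1\}^j}(-1)^{j-|z|}\varphi(p+h|z|).
\]
Thus $\Delta_j$ is the $j$-th forward difference of $\varphi$ at $p$ with step $h$. Let $E_j^\pm$ be the set of $z\in\{0,1\}^j$ with $(-1)^{j-|z|}=\pm1$. Adding a vector $y$ preserves these two sets if $|y|$ is even and exchanges them otherwise. Hence
\begin{equation}\label{eqn:parity}
\sum_{z\in E_j^\pm}\varphi(p+h|z\oplus y|)=\tfrac12S_j\pm\tfrac12(-1)^{|y|}\Delta_j .
\end{equation}

Consider an $(m,w)$-system and put $L=2^w$. Assume $|C|\ge M$, and let $\bar c\in V$ consist of the first $v$ coordinates of $c\in C$. Fix a sign $\pm$. We designate $2^{2m-1}M$ elements of $D$ as \emph{test taxa}, index them by $(u,s,z)\in V\times\{0,1\}^m\times E_m^\pm$, and give them the functions
\begin{equation}\label{eqn:test}
P_{(u,s,z)}(a,b,c)=L\sum_{t=1}^m\bigl(z_t\oplus s_tF_t(a,b,\bar c,u)\bigr).
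\end{equation}

\begin{lemma}\label{lem:test}
All the functions \eqref{eqn:test} are available from one sequence of $mL^2$ characters. Moreover,
\[
\sum_{c\in C}\ \sum_{d\text{ a test taxon}}\varphi\Bigl(p+\frac hLP_d(a,b,c)\Bigr)
=\const\pm2^{m-1}\frac{|C|}{M}\,\Delta_m\sol(a,b).
\]
\end{lemma}

\begin{proof}
The $t$-th term of \eqref{eqn:test}, including the factor $L$, takes values in $\{0,L\}$. It depends on a set of at most $w$ coordinates of $(a,b,c)$, the same set for all test taxa. Its Fourier coefficients are therefore integers of absolute value at most $L$. For each $t$, list the at most $L$ characters of these coordinates $L$ times each, and pad the sequence with trivial characters.

For the formula, fix $c$ and $u$, and apply \eqref{eqn:parity} with $y_t=s_tF_t(a,b,\bar c,u)$. The sum of $(-1)^{|y|}$ over all $s$ is $2^m$ if $(a,b,\bar c,u)$ is a solution, and $0$ otherwise. Each value of $\bar c$ occurs $|C|/M$ times.
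\end{proof}

\begin{lemma}\label{lem:instance}
Consider an $(m,w)$-system and an integer $\mu\ge4$. Put
\[
L=2^w,\qquad N=64\mu mL^2,\qquad h=\frac{4L}{N}=\frac1{16\mu mL},\qquad
\Gamma=h\mathbb Z\cap\Bigl[\frac1\mu,1-\frac1\mu\Bigr].
\]
For each $p\in\Gamma$ and each sign, one can construct in time $nN(mv)^{O(1)}$ a homogeneous list of $N$ gene trees on $n=(3+2^{2m-1})M$ taxa such that, for every weight,
\[
f(a,b)=\const\pm2^{m-1}\Delta_m\sol(a,b)\qquad(a\in A,\ b\in B).
\]
\end{lemma}

\begin{proof}
Let $C$ be a copy of $V$, and let $D$ consist of the test taxa. Take the trees of Lemma \ref{lem:encode} with $\Lambda=mL^2$. Add $pN-12\Lambda$ unrooted copies of $R$, and $(1-p)N/2-2\Lambda$ unrooted copies of each of
\[
((R_A,R_C),(R_B,R_D)),\qquad((R_A,R_D),(R_B,R_C)).
\]
These multiplicities are positive integers, because $pN$ and $(1-p)N$ are multiples of $4L$ and are at least $64\Lambda$. The list is homogeneous, has $N$ members, and satisfies $r(ab,cd)=p+hP_d(a,b,c)/L$.

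Shifts act transitively on $A\times B$. So the non-transversal sets make the same total contribution to every $f(a,b)$. Lemma \ref{lem:test} gives the contribution of the transversal sets.
\end{proof}

\subsection{Polynomial and non-polynomial weights}

To avoid assumptions on how real numbers are represented, we prove the lower bound for a problem with a discrete answer. In \emph{restricted cherry picking} one is given gene trees and two disjoint sets $A,B\subset T$, and must return a pair whose depth is maximal within $A\times B$. A table of all depths solves this problem with $O(n^2)$ comparisons.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Fix a weight $\varphi$.
\begin{enumerate}
\item[(a)] If $\varphi$ is a polynomial of degree $e\ge1$, then all depths can be computed with $O(n^2N^e\log^{2e+1}n)$ operations.
\item[(b)] Assume SETH, and suppose that $\varphi$ agrees with no polynomial on $\mathbb Q\cap(0,1)$. Then for no $\delta>0$ can restricted cherry picking for $N\le n^\delta$ gene trees be done in time $O(n^{4-\delta})$.
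\end{enumerate}
Every non-constant continuous weight falls under one of the two cases.
\end{theorem}

\begin{proof}
(a) A gene tree displays $(ij,kl)$ if and only if the path from $i$ to $j$ is disjoint from the path from $k$ to $l$. For two paths in a tree, the number of common vertices minus the number of common edges is $1$ if they meet and $0$ otherwise. This difference is an inner product of two vectors indexed by the vertices and edges: the indicator of the first path, and the indicator of the second path with its edge entries negated.

By heavy path decomposition \cite{ST}, the vertices and then the edges can be numbered so that every path consists of $O(\log n)$ intervals. The indicator of an interval has $O(\log n)$ non-zero coefficients in the orthogonal Haar basis, and they can be read off from its endpoints. Concatenating over the gene trees and rescaling, we obtain vectors $X_{ij}$ and $Y_{kl}$, each with $O(N\log^2n)$ non-zero entries, such that
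\[
\langle X_{ij},Y_{kl}\rangle=1-r(ij,kl)
\]
for disjoint pairs. For the $2n-3$ pairs $\{k,l\}$ which meet $\{i,j\}$, the inner product is $1$. Hence, for $1\le s\le e$,
\[
\sum_{\{k,l\}\subset T\setminus\{i,j\}}(1-r(ij,kl))^s
=\Bigl\langle X_{ij}^{\otimes s},\sum_{\{k,l\}\subset T}Y_{kl}^{\otimes s}\Bigr\rangle-(2n-3).
\]
Store the non-zero entries of the sum of tensors in a balanced search tree, and then evaluate the inner product for each pair $i,j$. This takes $O(n^2(N\log^2n)^s\log n)$ operations, using a separate search tree for each $s$-tuple of gene trees. Writing $\varphi$ as a polynomial in $1-x$ gives all depths.

(b) Suppose that such an algorithm exists. We may assume $\delta\le1$. Take $g\ge8/\delta$, and take $m$ from Lemma \ref{lem:source} with $\beta=\delta/2$. There are $m+1$ rational points in $(0,1)$ on which $\varphi$ agrees with no polynomial of degree less than $m$. Otherwise the polynomial interpolating $\varphi$ at $m$ fixed points would agree with it on all of $\mathbb Q\cap(0,1)$. Let $\mu\ge4$ be a common denominator of these points.

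Apply Lemma \ref{lem:instance} to an $(m,v/g)$-system. The grid $\Gamma$ contains the chosen points, so $\Delta_m\ne0$ for some $p\in\Gamma$. For this $p$ and one of the two signs, a pair of maximal depth in $A\times B$ maximizes $\sol(a,b)$. Run the algorithm for all $p\in\Gamma$ and both signs, and compute $\sol(a,b)$ for each answer. The system is solvable if and only if one of these values is positive.

We have $n=\Theta(M)$ and $N=O(M^{\delta/4})$, so $N\le n^\delta$ for large $v$. There are at most $2N$ runs. The total time is $O(M^{4-\delta/2})$, which contradicts Lemma \ref{lem:source}.
\end{proof}

\section{A lower bound for quartet neighbor joining}\label{sect:main}

Theorem \ref{thm:dichotomy} does not yet bound the cost of finding the quartet-NJ tree. In its examples the deepest pairs may lie inside the classes, and then the output need not reveal anything about the constraint system. We now build examples in which the very first cherry reveals a solution.

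\begin{theorem}[Optimality of the exponent four]\label{thm:main}
Assume SETH. Let $\epsilon\ge0$ be rational and let $\delta>0$. No algorithm computes the quartet-NJ tree with parameter $\epsilon$ from $N\le n^\delta$ gene trees in time $O(n^{4-\delta})$, however ties are broken.

More precisely, there is a constant $\gamma$ such that no algorithm with this running time always returns a binary tree having a cherry whose depth is within $n^{-\gamma}$ of the maximal depth. This holds even if all quartet frequencies are promised to lie in $[1/4,1/2]$.
\end{theorem}

The proof occupies this section. We first raise a constant fraction of the pairs in $A\times B$ above all other pairs. We then equalize their depths, apart from a multiple of $\sol(a,b)$.

Let $\varphi=\varphi_\epsilon$. For each $j\ge1$, the derivative $\varphi^{(j)}(x)=(j-1)!\,(1+\epsilon-x)^{-j}$ lies between two positive constants on $[1/4,1/2]$.

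We may assume $\delta\le1$. Take an integer $g\ge120/\delta$, and take $m$ from Lemma \ref{lem:source} with $\beta=\delta/2$. Put
\[
\rho=11m+2g+2,\qquad\kappa=g\rho,\qquad J=m+g.
\]
Consider an $(m,v/g)$-system, where $v$ is a large multiple of $\kappa$, and put
\[
q=2^{v/\kappa},\qquad Z=q^\rho,\qquad K=MZ^{14}.
\]
Then $M=q^\kappa=Z^g$, and the number $L$ in \eqref{eqn:test} equals $Z$. The classes have sizes $|A|=|B|=M$ and $|C|=|D|=K$. Asymptotic notation refers to $v\to\infty$, with constants depending only on $g$, $m$ and $\epsilon$.

\subsection{Candidate pairs}

We use hashing by polynomials (Wegman and Carter \cite{WC}). Let $\F$ be the field with $4Z^2$ elements. Order it arbitrarily, and identify it as a set with $\{A,B,C,D\}\times\F_{Z^2}$. For a map $\key\colon T\to\F$, the \emph{block} of $\key$ is the list of the $256Z^8$ gene trees $G(H\circ\key)$, where $H$ runs through the polynomials over $\F$ of degree at most $3$.

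\begin{lemma}\label{lem:block}
The frequency of $(ij,kl)$ in a block depends only on the rooted tree that $R$ induces on $i,j,k,l$ and on which of their keys coincide. It is $1/3+O(Z^{-2})$ if the four keys are distinct. It is $1-O(Z^{-2})$ if $i$ and $j$ share a key which neither $k$ nor $l$ has.
\end{lemma}

\begin{proof}
For uniformly chosen $H$, the values at up to four distinct keys are independent and uniform. This gives the first statement. With probability $1-O(Z^{-2})$, distinct keys among the four receive distinct labels. Four distinct labels come in uniformly random order, so each quartet then has probability $1/3$. If $i,j$ share a label which $k,l$ do not have, the tree displays $(ij,kl)$.
\end{proof}

We need two kinds of keys. Embed each class $\F_2$-linearly in the polynomials over $\F_{Z^2}$ of degree less than $g+14$. For $y\in\F_{Z^2}$, let $\key_y(i)$ consist of the class of $i$ and the value of its polynomial at $y$. Two distinct taxa have the same key for only $O(1)$ values of $y$, and never if their classes differ. Shifts preserve coincidences of these keys.

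The second kind follows Karthik and Manurangsi \cite{KM}. Identify $V$ additively with the polynomials over $\F_q$ of degree less than $\kappa$. For $x\in\F_q\subset\F_{Z^2}$, put
\[
a[x]=a(x)\quad(a\in A),\qquad b[x]=x^\kappa+b(x)\quad(b\in B).
\]
Define $\key_{x,y}(i)=(A,i[x])$ for $i\in A\cup B$, and $\key_{x,y}(i)=\key_y(i)$ for $i\in C\cup D$.

For distinct $i,j\in A\cup B$, let $\agr(i,j)$ be the number of $x\in\F_q$ with $i[x]=j[x]$. For all other pairs put $\agr(i,j)=0$. Counting roots gives $\agr(i,j)\le\kappa$, with equality possible only between $A$ and $B$.

\begin{definition}[Candidate]
A pair $(a,b)\in A\times B$ is a \emph{candidate} if $\agr(a,b)=\kappa$. Equivalently, $a+b\in W$, where $W$ is the set of $u\in V$ for which $X^\kappa+u(X)$ has $\kappa$ distinct roots in $\F_q$.
\end{definition}

Note that $|W|=\binom q\kappa\ge M/\kappa^\kappa$.

Let $\mathcal Y$ be the set of characters of $V$ which factor through an evaluation map $u\mapsto(u(x_1),\dots,u(x_\rho))$, for some $x_1,\dots,x_\rho\in\F_q$. Then $|\mathcal Y|\le q^{2\rho}=Z^2$. We fix a sequence of $\Lambda=O(Z^3)$ characters of $A\times B\times C$. It consists of the sequence of Lemma \ref{lem:test}, of $Z$ copies of $\psi(a+b)$ for each $\psi\in\mathcal Y$, and of $JZ$ further copies of the trivial character.

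Our list of gene trees has three parts:
\begin{enumerate}
\item[(G1)] $qZ$ copies of the block of $\key_y$, for every $y$;
\item[(G2)] one copy of the block of $\key_{x,y}$, for every $x$ and $y$;
\item[(G3)] the trees of Lemma \ref{lem:encode}, for available functions $P_d$ to be chosen later.
\end{enumerate}
The parts have $256qZ^{11}$, $256qZ^{10}$ and $O(Z^3)$ members. Let $N$ be the total number, let $\eta$ be the fraction belonging to (G2), and put $h=4Z/N$. Since $q\le Z^{1/2}$, for large $v$ we have
\begin{equation}\label{eqn:sizes}
N\le Z^{12},\qquad\frac1{2Z}\le\eta\le\frac1Z,\qquad Z^{-11}\le h\le Z^{-10}.
\end{equation}

\begin{lemma}\label{lem:candidates}
For every choice of the $P_d$, all quartet frequencies are $1/3+O(1/Z)$. For large $v$, the depth of every candidate exceeds the depth of every non-candidate pair in $T$ by at least $1$.
\end{lemma}

\begin{proof}
Four given taxa have distinct keys $\key_y$ for all but $O(1)$ of the $Z^2$ values of $y$. By Lemma \ref{lem:block}, every frequency within (G1) is $1/3+O(Z^{-2})$. This gives the first statement.

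Let $k,l\in C\cup D$. For all but $O(1)$ values of $y$, the only possible coincidence of the keys $\key_{x,y}$ on $i,j,k,l$ is between $i$ and $j$. It occurs for exactly $\agr(i,j)$ values of $x$. Hence
\[
r(ij,kl)=\frac13+\frac{2\eta}{3q}\agr(i,j)+O(Z^{-2}).
\]
Only $O(MK)=O(K^2Z^{-14})$ pairs $\{k,l\}$ meet $A\cup B\cup\{i,j\}$. Therefore
\[
f(i,j)=\binom{2K}{2}\varphi\Bigl(\frac13+\frac{2\eta}{3q}\agr(i,j)\Bigr)+O(K^2Z^{-2}).
\]
Increasing $\agr(i,j)$ by one increases the main term by $\Omega(K^2\eta/q)=\Omega(K^2Z^{-3/2})$.
\end{proof}

\subsection{Equalizing the depths of the candidates}

Let $\nu(a,b)$ be the sum of those terms of $f(a,b)$ in which $\{k,l\}$ meets $A\cup B$. This part of the depth need not be the same for all candidates. The next lemma shows that it is very close to a combination of the few characters in $\mathcal Y$.

\begin{lemma}\label{lem:nuisance}
\begin{enumerate}
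\item[(i)] The number $\nu(a,b)$ does not depend on the $P_d$, and it depends on $(a,b)$ only through $a+b$. We write it as $\nu(a+b)$.
\item[(ii)] There is a number $p=1/3+O(1/Z)$, independent of the $P_d$, such that all candidates satisfy
\[
f(a,b)=\const+\nu(a+b)+\sum_{c\in C,\,d\in D}\varphi\Bigl(p+\frac hZP_d(a,b,c)\Bigr).
\]
\item[(iii)] Put $\hat\nu(\psi)=M^{-1}\sum_{u\in V}\nu(u)\psi(u)$. Uniformly in $u\in V$,
\[
\nu(u)=\sum_{\psi\in\mathcal Y}\hat\nu(\psi)\psi(u)+O(Z^{13-11m}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The sets $\{a,b,k,l\}$ in question are non-transversal and contain at most one taxon of $D$. By Lemma \ref{lem:encode}, their counts in (G3) are independent of the $P_d$ and invariant under all shifts. By Lemma \ref{lem:block}, the counts in (G1) are invariant under all shifts as well. The counts in (G2) are invariant under the shifts which add the same vector on $A$ and on $B$, since these preserve coincidences of the keys $\key_{x,y}$. Adding $a$ on both classes gives $\nu(a,b)=\nu(0,a+b)$.

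(ii) Let $k,l\in C\cup D$. The tree $R$ induces $((a,b),(k,l))$. The count of $(ab,kl)$ in (G1) does not depend on $(a,b)$. Its count in the block of $\key_{x,y}$ depends on $a,b,x$ only through whether $a[x]=b[x]$. So its total count in (G1) and (G2) is the same for all candidates.

If $k,l$ belong to the same class, the count in (G3) is also constant, by homogeneity. If $(k,l)=(c,d)\in C\times D$, the keys of $c$ and $d$ never coincide. The count in (G1) and (G2) is then a number $N_0$ which is independent of $(c,d)$ too. Put $p=(N_0+12\Lambda)/N$ and use Lemma \ref{lem:encode}(i) with $4/N=h/Z$. The estimate for $p$ follows from Lemma \ref{lem:candidates} with all $P_d=0$.

(iii) Let $a_0\in A$ and $b_0\in B$ be the zero vectors. Let $\tau_u$ be the shift which fixes $A$ and adds $u$ on $B$. The quartets occurring in $\nu(u)$ are the images under $\tau_u$ of the $O(MK)$ quartets $(a_0b_0,kl)$ occurring in $\nu(0)$. Fix one of the latter.

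The counts of its image in (G1) and (G3) do not depend on $u$. By Lemma \ref{lem:block}, the count in the block of $\key_{x,y}$ depends on $u$ only through $u(x)$. So the frequency of the image is $p_{kl}+\xi(u)$, where
\[
p_{kl}=\tfrac13+O(1/Z),\qquad\xi(u)=\sum_{x\in\F_q}\xi_x(u(x)),\qquad0\le\xi(u)\le\eta,
\]
for certain functions $\xi_x\colon\F_q\to\mathbb R$. Taylor's theorem gives
\[
\varphi(p_{kl}+\xi(u))=\sum_{j=0}^{\rho}\frac{\varphi^{(j)}(p_{kl})}{j!}\,\xi(u)^j+O(Z^{-\rho-1}).
\]
After expanding the powers, every term of the sum is a function of at most $\rho$ values $u(x)$. By Fourier expansion on $\F_q^\rho$, such a function lies in the span of $\mathcal Y$.

Thus $\nu=\nu_0+\nu_1$, where $\nu_0$ lies in that span and $|\nu_1|=O(MKZ^{-\rho-1})$ everywhere. Orthogonal projection onto the span fixes $\nu_0$. It maps $\nu_1$ to a function bounded by $|\mathcal Y|\max|\nu_1|$. The total error is therefore $O(MKZ^{1-\rho})$, and $MKZ^{1-\rho}=Z^{2g+15-\rho}=Z^{13-11m}$.
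\end{proof}

We use the differences $\Delta_j$ for these values of $p$ and $h$. By the mean value theorem for finite differences, $\Delta_j$ is positive and $\Delta_j=\Theta(h^j)$ for $1\le j\le J$. Put
\[
U=2^{m-1}Z^{14}\Delta_m .
\]
By \eqref{eqn:sizes}, $U=\Omega(Z^{14-11m})$. So the error in Lemma \ref{lem:nuisance}(iii) is $o(U)$.

\begin{lemma}[Equalization]\label{lem:equalize}
For large $v$, the $P_d$ can be chosen so that all candidates satisfy
\[
\bigl|f(a,b)-\const-U\sol(a,b)\bigr|\le U/4 .
\]
The resulting list of gene trees can be constructed in time $O(M^3Z^{27})$.
\end{lemma}

\begin{proof}
Use $2^{2m-1}M$ elements of $D$ as test taxa, with the sign $+$. By Lemma \ref{lem:test}, they contribute $\const+U\sol(a,b)$ to the sum in Lemma \ref{lem:nuisance}(ii). We use further elements of $D$ to cancel $\nu$.

Let $\psi\in\mathcal Y$ and $1\le j\le J$. A \emph{cell of type} $(\psi,j,\pm)$ consists of $2^{j-1}$ elements of $D$, indexed by $z\in E_j^\pm$, with the functions
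\[
P_z(a,b,c)=\frac Z2\bigl(1-(-1)^{z_1}\psi(a+b)\bigr)+Z(z_2+\dots+z_j).
\]
These functions are available from our sequence. They equal $Z|z\oplus y|$, where $y=(y_1,0,\dots,0)$ and $(-1)^{y_1}=\psi(a+b)$. By \eqref{eqn:parity}, summed over $c\in C$, the cell contributes
\[
\const\pm\frac K2\Delta_j\,\psi(a+b).
\]

For each $\psi\in\mathcal Y$, choose integers $n_{\psi,1},\dots,n_{\psi,J}$ one after the other so that
\begin{equation}\label{eqn:digits}
\Bigl|\hat\nu(\psi)+\frac K2\sum_{i=1}^jn_{\psi,i}\Delta_i\Bigr|\le\frac K2\Delta_j\qquad(1\le j\le J).
\end{equation}
Since $\hat\nu(\psi)=O(MK)$, we have $n_{\psi,1}=O(M/h)$. For $j\ge2$ we have $n_{\psi,j}=O(\Delta_{j-1}/\Delta_j)=O(1/h)$. Create $|n_{\psi,j}|$ cells of type $(\psi,j,\pm)$, with the sign of $n_{\psi,j}$. Together with the test taxa they use
\[
O(|\mathcal Y|M/h)=O(MZ^{13})=o(K)
\]
elements, so they fit disjointly into $D$. Put $P_d=0$ for the remaining elements.

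By \eqref{eqn:digits} and Lemma \ref{lem:nuisance}(iii), the sum of $\nu(a+b)$ and the contributions of all cells is
\[
\const+O(Z^2Kh^J)+o(U).
\]
The middle term is $o(U)$ as well, because $Z^2Kh^J/U=O(Z^{2+g}h^g)=O(Z^{2-9g})$. This proves the inequality.

For the running time, first build the list with all $P_d=0$ and tabulate the path lengths between leaves in every tree. This takes time $Nn^2v^{O(1)}$. Each frequency, and in particular $p$, can then be found in time $O(N)$ by the four point condition. The table of $\nu$ involves $O(M^2K)$ frequencies. Rounding to the nearest integer would give \eqref{eqn:digits} with a factor of two to spare, and $\Delta_J\ge M^{-O(1)}$. It therefore suffices to compute all logarithms to $O(v)$ binary places. The Fourier coefficients and the final trees cost less than the table of $\nu$. The total time is $M^2KNv^{O(1)}=O(M^3Z^{27})$.
\end{proof}

\subsection{Reading a solution from the output tree}

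\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to prove the second statement, since the quartet-NJ tree has a cherry of maximal depth. Take $\gamma=m$ and suppose that an algorithm as described exists.

For large $v$, the list from Lemma \ref{lem:equalize} is a permitted input. Its frequencies lie in $[1/4,1/2]$ by Lemma \ref{lem:candidates}, and $N\le Z^{12}\le M^\delta\le n^\delta$. Moreover,
\[
n^{-\gamma}\le Z^{-11m}<\min(1,U/2).
\]
Suppose that some candidate has $\sol(a,b)>0$. Every non-candidate has depth at least $1$ below the maximum, by Lemma \ref{lem:candidates}. Every candidate with $\sol(a,b)=0$ has depth at least $U/2$ below the maximum, by Lemma \ref{lem:equalize}. So the output has a cherry $(a,b)\in A\times B$ with $\sol(a,b)>0$. At most $M$ cherries lie in $A\times B$, and we can test them all in time $M^3v^{O(1)}$.

It remains to move a solution onto a candidate. A uniformly random translate of $W$ contains a given vector with probability at least $\kappa^{-\kappa}$. Hence, for any subset of $V$, some translate covers at least this fraction of it. A greedy choice gives $O(v)$ translates $W+u$ which cover $V$, in time $M^2v^{O(1)}$. For each of these $u$, apply the procedure above to the system of functions $F_t(a,b+u,c,d)$.

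If the original system has no solution, neither does any of the new ones. If it has a solution $(a,b,c,d)$, then $a+b\in W+u$ for one of the chosen $u$. The corresponding new system has the solution $(a,b+u,c,d)$, and $(a,b+u)$ is a candidate. So the procedure decides solvability.

Since $n\le4MZ^{14}$ and $Z=M^{1/g}\le M^{\delta/120}$, the total time is
\[
O\bigl(v(n^{4-\delta}+M^3Z^{27})\bigr)=O\bigl(vM^{4-\delta}Z^{56}\bigr)=O(M^{4-\delta/2}).
\]
This contradicts Lemma \ref{lem:source}.
\end{proof}

\begin{remark}
Kreidl's consistency theorem concerns the limit of the quartet-NJ tree as $\epsilon\to0$. If all frequencies lie in $[1/4,1/2]$, then by continuity the first pair joined has maximal $\varphi_0$-depth for all sufficiently small $\epsilon$. So Theorem \ref{thm:main} with $\epsilon=0$ covers this limit as well.
\end{remark}

\section{Application to quartet distance methods}\label{sect:app}

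\subsection{Logarithmically many gene trees}

The \emph{dominant} quartet on four taxa is the most frequent one, with ties broken at random. A quartet on a set containing $i$ and $j$ \emph{separates} them if it does not pair them. The QDC distance of $i$ and $j$ is $2n-4$ plus twice the number of dominant quartets which separate them \cite{Rhodes}. Their WQDC distance is $2$ plus the sum of $-\log(\frac32(1-r))$ over the same quartets. Here $r$ is the frequency of the quartet, and $r=1$ is replaced by $1-1/(2N)$ \cite[Algorithm 5.2 and Remark 5.5]{YR}.

\begin{theorem}\label{thm:log}
Assume SETH. For every $\delta>0$ there is a constant $\gamma$ such that none of the following can be done in time $O(n^{4-\delta})$ for $N\le\gamma\log n$ gene trees:
\begin{enumerate}
\item[(a)] restricted cherry picking for the weight $\varphi_\epsilon$, with any fixed $\epsilon>0$;
\item[(b)] computing all QDC distances to within an additive error of $1$;
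\item[(c)] computing all WQDC distances to within an additive error of $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\delta\le1$. We use the sparsification lemma of Impagliazzo, Paturi and Zane \cite{IPZ}: for fixed $\ell$ and $\beta>0$, an $\ell$-CNF formula in $t$ variables can be converted in time $2^{\beta t}t^{O(1)}$ into a disjunction of at most $2^{\beta t}$ such formulas with $O(t)$ clauses each. Hence SETH gives an $\ell$ such that formulas in $4v$ variables, with at most $\ell v$ clauses of at most $\ell$ literals, cannot be decided in time $O(M^{4-\delta/2})$.

Let $m$ be the least integer which is at least $\delta v/20$ and not divisible by $3$. Divide the clauses into $m$ groups of at most $\lceil20\ell/\delta\rceil$ clauses. This gives an $(m,w)$-system with constant $w$. Apply Lemma \ref{lem:instance} with $\mu=4$. Then
\[
M\le n=O(M^{1+\delta/10}),\qquad N=256\,m\,4^w=O(\log n),
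\]
and $n^{4-\delta}=O(M^{4-3\delta/5})$. It is enough to show that each task yields a pair with $\sol(a,b)>0$ whenever there is one, since we can then test that pair.

For (a), take $p=1/4$ and the sign $+$. We have $\Delta_m>0$, because $\varphi_\epsilon^{(m)}>0$. So a pair of maximal depth in $A\times B$ maximizes $\sol(a,b)$.

For (b) and (c), consider the three trees whose copies were added in the proof of Lemma \ref{lem:instance}. They display the same quartet on every non-transversal set, and their copies make up $15/16$ of the list. So the dominant quartet on such a set is unique. By homogeneity, these sets make the same total contribution to the distance of every pair in $A\times B$.

On a transversal set the frequencies are $x$, $(1-x)/2$ and $(1-x)/2$, where $x=r(ab,cd)\in h\mathbb Z$. We have $x\ne1/3$, since $1/h=64m2^w$ is not divisible by $3$. However ties are broken, the set contributes $\varphi(x)$ to the distance of $a$ and $b$, where $\varphi(x)=0$ for $x>1/3$, and for $x<1/3$
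\[
\varphi(x)=2\quad\text{in (b)},\qquad\varphi(x)=-\log\bigl(\tfrac34(1+x)\bigr)\quad\text{in (c)}.
\]
Let $p$ be the largest element of $\Gamma$ below $1/3$. Then $\Delta_m=(-1)^m\varphi(p)$. Also $1/3-p\ge h/3$, which gives $\varphi(p)\ge h/4=\Omega(1/m)$ in both cases. With the sign $(-1)^m$, Lemma \ref{lem:test} shows that the distance of $a$ and $b$ is
\[
\const+2^{m-1}\varphi(p)\sol(a,b).
\]
For large $v$ the coefficient of $\sol(a,b)$ exceeds $2$. If the system is solvable, the largest approximate distance in $A\times B$ therefore belongs to a pair with $\sol(a,b)>0$.
\end{proof}

\subsection{Fewer gene trees}

The order $\log n$ in Theorem \ref{thm:log}(a) cannot be lowered. The following bound is $O(n^{3+\gamma}\log n)$ for $N\le\gamma\log_2n$, which is subquartic when $\gamma<1$.

\begin{lemma}
For every weight $\varphi$, all depths can be computed from the values $\varphi(0),\varphi(1/N),\dots,\varphi(1)$ with $O(N2^Nn^3)$ operations.
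\end{lemma}

\begin{proof}
Fix $i,j$. In each gene tree, mark every other taxon with the vertex at which it attaches to the path from $i$ to $j$. The tree displays $(ij,kl)$ if and only if $k$ and $l$ have the same mark. For each subset $I$ of the $N$ trees, radix sorting gives in time $O(Nn)$ the number $n_I$ of pairs $\{k,l\}$ whose marks agree in all trees of $I$.

Let $H_t$ be the number of pairs for which exactly $t$ trees display $(ij,kl)$. The triangular system
\[
\sum_{|I|=s}n_I=\sum_{t=s}^N\binom tsH_t\qquad(0\le s\le N)
\]
determines the $H_t$, and $f(i,j)=\sum_tH_t\,\varphi(t/N)$.
\end{proof}

We leave open whether $O(\log n)$ gene trees also suffice for the lower bound on the output tree in Theorem \ref{thm:main}.

\begin{thebibliography}{99}

\bibitem{ADR} E.~S. Allman, J.~H. Degnan and J.~A. Rhodes, Identifying the rooted species tree from the distribution of unrooted gene trees under the coalescent, \emph{J. Math. Biol.} 62 (2011).

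\bibitem{ACSS} J. Alman, T. Chu, A. Schild and Z. Song, Algorithms and hardness for linear algebra on geometric graphs, \emph{Proc. FOCS} 2020.

\bibitem{BFP} G.~S. Brodal, R. Fagerberg and C.~N.~S. Pedersen, Computing the quartet distance between evolutionary trees in time $O(n\log n)$, \emph{Algorithmica} 38 (2004).

\bibitem{DG} B. Dudek and P. Gawrychowski, Computing quartet distance is equivalent to counting 4-cycles, \emph{Proc. STOC} 2019; arXiv:1811.06244.

\bibitem{IP} R. Impagliazzo and R. Paturi, On the complexity of $k$-SAT, \emph{J. Comput. System Sci.} 62 (2001).

\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, \emph{J. Comput. System Sci.} 63 (2001).

\bibitem{KM} Karthik C.~S. and P. Manurangsi, On closest pair in Euclidean metric: monochromatic is as hard as bichromatic, \emph{Proc. ITCS} 2019; arXiv:1812.00901.

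\bibitem{Kreidl} M. Kreidl, Estimating species trees from quartet gene tree distributions under the coalescent model, arXiv:1108.1628 (2011).

\bibitem{ASTRAL} S. Mirarab and T. Warnow, ASTRAL-II: coalescent-based species tree estimation with many hundreds of taxa and thousands of genes, \emph{Bioinformatics} 31 (2015), i44--i52.

\bibitem{PW} M. P\u{a}tra\c{s}cu and R. Williams, On the possibility of faster SAT algorithms, \emph{Proc. SODA} 2010.

\bibitem{Rhodes} J.~A. Rhodes, Topological metrizations of trees, and new quartet methods of tree inference, \emph{IEEE/ACM Trans. Comput. Biol. Bioinform.} 17 (2020); arXiv:1704.02004.

\bibitem{ST} D.~D. Sleator and R.~E. Tarjan, A data structure for dynamic trees, \emph{J. Comput. System Sci.} 26 (1983).

\bibitem{WC} M.~N. Wegman and J.~L. Carter, New hash functions and their use in authentication and set equality, \emph{J. Comput. System Sci.} 22 (1981).

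\bibitem{Williams} R. Williams, A new algorithm for optimal 2-constraint satisfaction and its implications, \emph{Theoret. Comput. Sci.} 348 (2005).

\bibitem{YR} S. Yourdkhani and J.~A. Rhodes, Inferring metric trees from weighted quartets via an intertaxon distance, \emph{Bull. Math. Biol.} 82 (2020); arXiv:2002.04564.

\end{thebibliography}

\end{document}
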